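# Sharp Rates for Online Nonparametric Regression with Arbitrary Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the worst-case minimax regret of online regression over classes whose sequential fat-shattering dimension obeys a given polynomial growth bound. The result holds for every continuous convex loss on a compact interval of predictions. It needs no Lipschitz, curvature or smoothness condition, and its constants depend on neither the loss nor the horizon. The rate solves an explicit equation, in which the loss enters through its values at three predictions and two outcomes at a time.

For the uniformly convex Lipschitz losses studied by Rakhlin and Sridharan, this closes the logarithmic gap between the upper and lower bounds. Outside that family, new behavior appears. Some proper scoring rules between square and logarithmic loss have two phase transitions, neither at the usual exponent $p=2$, and at each of them the optimal regret contains a fractional power of $\log n$.

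## 1 Introduction

In each of $n$ rounds, a forecaster sees a covariate $x_t$, predicts $\hat y_t$, and then learns an outcome $y_t$. Its regret against a class $\mathcal F$ is
$$\sum_{t=1}^n\ell(\hat y_t,y_t)-\inf_{f\in\mathcal F}\sum_{t=1}^n\ell(f(x_t),y_t).\tag{1}$$
We ask how the best guarantee on (1) depends jointly on the loss and the complexity of $\mathcal F$.

Rakhlin and Sridharan [14] considered Lipschitz losses that are uniformly convex of order $r\ge2$, and classes with sequential entropy at most $\beta^{-p}\log(n/\beta)$ at scale $\beta$. They bounded the regret per round by a multiple of $n^{-r/(2(r-1)+p)}\log n$ for $p<2$, and of $n^{-1/p}\log^{1/2}n$ for $p>2$. Under a separate smoothness condition, they proved lower bounds with the same powers of $n$.

This leaves three gaps. The bounds differ by logarithms. If the convexity and smoothness conditions do not match, the bounds differ by a power of $n$. Finally, losses with unbounded slope are excluded. Later work sharpened important special cases [4, 5, 9, 10]. Our main result, Theorem 10, closes all three gaps with one formula.

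**Corollary 1 (Informal).** *Consider the hardest class with sequential fat-shattering dimension at most $\beta^{-p}$, where $p>0$. The optimal regret per round*

- *is given, for every convex loss, by an explicit critical level $\tau_n$, up to factors depending only on $p$;*
- *obeys the bounds of [14] without logarithms when $p\neq2$, and has order exactly $n^{-1/2}\log n$ at $p=2$ for every nontrivial Lipschitz loss;*
- *has, for the proper loss with weight $(a(1-a))^{-s}$ and $1/2<s<1$, three regimes: $n^{-2/(2+p)}$, $n^{-(2-s)/(1+p)}$ and $n^{-1/p}$. At the two transitions, $n$ is replaced by $n/\log n$.*

Two points deserve emphasis. First, slope and curvature must be compared at the same place and scale. Taking the worst case of each separately can give the wrong exponent. Second, some logarithms belong to the true rate, and an analysis accurate only up to polylogarithmic factors cannot identify them.

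Section 2 defines the quantities in the formula. Sections 3 and 4 give the upper and lower bounds. Section 5 states the main theorem and evaluates it for particular losses. Section 6 discusses earlier work, and the Appendix contains the proofs.

## 2 Preliminaries

### 2.1 Assumptions and Definitions

Predictions lie in a compact interval, normalized to $[0,1]$. The covariate set $\mathcal X$ is infinite, the outcome set $\mathcal Y$ is arbitrary, and $\mathcal F\subseteq[0,1]^{\mathcal X}$ is nonempty. We assume only that each $\ell(\cdot,y):[0,1]\to\mathbb R$ is convex and continuous. No bound uniform in $y$ is required.

**Definition 1.** A *conflict* consists of predictions $a_1<a_2<a_3$ and outcomes $y,y'$ such that
$$\alpha=\ell(a_2,y)-\ell(a_3,y)>0,\qquad \gamma=\ell(a_2,y')-\ell(a_1,y')>0.$$
Its *width* is $w=a_3-a_1$. With $\alpha'=\ell(a_1,y)-\ell(a_2,y)$ and $\gamma'=\ell(a_3,y')-\ell(a_2,y')$, its *bend* is
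$$\delta=1-\frac{\alpha\gamma}{\alpha'\gamma'}.$$
The conflict is *$\tau$-admissible* if $\delta(\alpha\wedge\gamma)\le\tau\le\alpha\wedge\gamma$. It is *centered* if $a_2=(a_1+a_3)/2$.

A prediction left of $a_2$ risks losing $\alpha$, and a prediction right of $a_2$ risks losing $\gamma$. The bend measures relative curvature:
$$1-\delta=\frac{\alpha/(a_3-a_2)}{\alpha'/(a_2-a_1)}\cdot\frac{\gamma/(a_2-a_1)}{\gamma'/(a_3-a_2)},\tag{2}$$
and both factors lie in $(0,1]$ by convexity.

For integers $k,j\ge0$, with $\sup\emptyset=0$, define
$$m_{k,j}(\tau)=\sup\Big\{\frac{\alpha\gamma}{\tau^2}:\ \tau\text{-admissible conflicts with } w\le2^{-k},\ \alpha\wedge\gamma\ge2^j\tau\Big\},\qquad m_k=m_{k,0}.$$
Every conflict, admissible or not, satisfies
$$w\le2^{-k}\ \text{ and }\ \alpha\wedge\gamma\ge\tau\quad\Longrightarrow\quad m_k(\tau)\ge(\alpha\vee\gamma)/\tau.\tag{3}$$
To see this, move one outer point toward $a_2$ until the smaller of $\alpha,\gamma$ equals $\tau$.

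### 2.2 Minimax Formulation

The minimax regret $V_n(\mathcal F)$ is the result of applying $\sup_{x_1}\inf_{\hat y_1}\sup_{y_1}\cdots\sup_{x_n}\inf_{\hat y_n}\sup_{y_n}$ to (1). Dividing the loss by $\tau$ divides $V_n$ by $\tau$ and turns $m_{k,j}(\tau)$ into $m_{k,j}(1)$. We may therefore take $\tau=1$ in the general proofs.

### 2.3 Sequential Complexities

Following [15], an $\mathcal X$-valued binary tree $\mathbf x$ is *$\beta$-shattered* if there is a real-valued tree $\mathbf s$ such that each path $\epsilon$ has an $f\in\mathcal F$ with $\epsilon_t(f(\mathbf x_t(\epsilon))-\mathbf s_t(\epsilon))\ge\beta/2$ for all $t$. The largest depth of such a tree is $\mathrm{fat}_\beta(\mathcal F)$.

A *profile* is a nonincreasing function $D:(0,1]\to[1,\infty)$ such that
$$2^{p_1}\le D(\beta/2)/D(\beta)\le2^{p_2}$$
for some $0<p_1\le p_2<\infty$. Write $D_k=D(2^{-k})$. The main examples are
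$$D(\beta)=d\,\beta^{-p}\log^b(e/\beta),\qquad d\ge1,\ p>0,\ b\ge0.\tag{4}$$
We study
$$W_n(D)=\sup\{V_n(\mathcal F):\ \mathrm{fat}_\beta(\mathcal F)\le D(\beta)\text{ for all }\beta\in(0,1]\}.$$

**Definition 2.** With $\nu$ ranging over finitely supported probability distributions on pairs $(k,j)$, let
$$N_0(\tau)=\sum_{k\ge0}D_km_k(\tau),\qquad \sqrt{N(\tau)}=\sup_\nu\sum_{l\ge0}\Big(D_l\sum_{k,j:\ k\le l\le k+j}\nu_{k,j}\,4^{k-l}m_{k,j}(\tau)\Big)^{1/2}.$$

Informally, one dimension at scale $2^{-k}$ can sustain regret $\tau$ per round for $m_k$ rounds, and $N_0$ adds these durations. The quantity $N$ also allows a round to serve several scales at once. Taking $j=0$ and $\nu_{k,0}\propto D_km_k$ on finite ranges shows that $N\ge N_0$.

Unless stated otherwise, constants and the symbols $\lesssim,\asymp$ depend only on $p_1,p_2$.

## 3 Upper Bounds

In this section $\mathrm{fat}_\beta(\mathcal F)\le D(\beta)$ for all $\beta$. A *two-point strategy* for Nature is a tree of depth $n$ whose nodes specify $x_t$ and a distribution of $y_t$ on at most two outcomes. At each node, let $\mu_t$ minimize the expected loss.

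**Lemma 2.** *For every $v<V_n(\mathcal F)$, there are a two-point strategy and an $f\in\mathcal F$ depending on $y_{1:n}$ such that*
$$\mathbb E\sum_t\big[\ell(\mu_t,y_t)-\ell(f(x_t),y_t)\big]>v.$$

Put $u_t=(f(x_t)-\mu_t)_+$ and $Z_t=\ell(\mu_t,y_t)-\ell(\mu_t+u_t,y_t)$. Each summand in Lemma 2 is $Z_t$ plus its mirror image under $a\mapsto1-a$. This reflection preserves $m_{k,j}$ and $\mathrm{fat}_\beta$, so it suffices to bound $\mathbb E\sum_tZ_t$.

Call a node *live* if some outcome $y^+$, of probability $q>0$, has $\ell(a,y^+)<\ell(\mu,y^+)$ for some $a>\mu$. At other nodes $Z_t\le0$. At a live node $q<1$, by optimality of $\mu$. Let $y^-$ be the other outcome and let $\mu+\bar u$ be the least minimizer of $\ell(\cdot,y^+)$. For $u\ge0$, set
$$g(u)=q\big[\ell(\mu,y^+)-\ell(\mu+(u\wedge\bar u),y^+)\big],\qquad R(u)=(1-q)\big[\ell(\mu+u,y^-)-\ell(\mu,y^-)\big],$$
with $R(u)=\infty$ for $u>1-\mu$. Also set
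$$\kappa=g\wedge(R-g),\qquad\pi=2q(1-q).$$
The function $g$ is concave and nondecreasing, $R$ is convex, and both vanish at zero. Optimality of $\mu$ gives $R\ge g$ on $[0,\bar u]$, and hence everywhere. Consequently $\kappa$ and $\kappa/g$ are nondecreasing.

The next lemma produces an offset Rademacher process without linearizing the loss. It thins the rounds until the two outcomes are equally likely.

**Lemma 3.** *At each live node, choose a function $0\le\tilde\kappa\le\kappa$. On an enlarged finite filtered space, there are conditionally uniform signs $\epsilon_t$ and predictable weights $z_t\in\{0,1/\pi_t\}$ with $\mathbb Ez_t\le1$, such that all node data are predictable and, at live nodes,*
$$Z_t\le\mathbb E\big[z_t\{\epsilon_t(2g_t+\tilde\kappa_t)(u_t)-\tilde\kappa_t(u_t)\}\ \big|\ y_{1:n}\big].$$

The variance of this process is of order $g^2/\pi$. To compare it with the offset, put $\zeta=(p_1\wedge1)/4$ and
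$$\bar m_{k,j}=\sup_{s\in\mathbb Z_{\ge0}}4^{\zeta s}m_{k+s,j}(1),\qquad g_k=g(2^{-k}),\qquad\kappa_k=\kappa(2^{-k}).$$

**Lemma 4.** *There is a constant $M_0\ge1$ such that, at every live node and for every $k$ with $g_k\ge M_0$,*
$$\frac{g_k^2}{\pi}\lesssim(1+\kappa_k)^{1-\zeta}\,\bar m_{k,j_k},\qquad\text{where } j_k=\Big\lfloor\log_2\Big(1\vee\frac{g_k}{M_0(1+\kappa_k)}\Big)\Big\rfloor.$$

The exponent $1-\zeta<1$ is what allows summation over scales without a logarithmic loss. We also need a chaining bound in which each round has its own range of scales.

**Lemma 5.** *On a finite filtered space, let $\epsilon_t$ be conditionally uniform signs. Let $x_t$, weights $s_t\ge0$, integers $0\le k_t\le l_t$ and 1-Lipschitz maps $\phi_t:[0,1]\to[0,2^{-k_t}]$ be predictable. Let $f$ be any random element of $\mathcal F$. For $\theta\in(0,1]$, put $A_t=\theta+\mathbf 1\{\phi_t(f(x_t))>0\}$. Then*
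$$\mathbb E\sum_t\epsilon_ts_t\phi_t(f(x_t))\lesssim\mathbb E\sum_tA_ts_t2^{-l_t}+\sqrt{\log(e/\theta)}\sum_{l\ge1}\Big(D_l4^{-l}\,\mathbb E\sum_{t:\,k_t<l\le l_t}A_ts_t^2\Big)^{1/2}.$$

These lemmas combine to give the upper bound.

**Lemma 6.** *For every $\tau>0$, $V_n(\mathcal F)\lesssim\tau\,(n+N(\tau))$.*

## 4 Lower Bounds

A conflict with small bend contains intervals on which both losses are almost linear.

**Lemma 7.** *There is an absolute constant $C_1\ge1$ with the following property. Take a 1-admissible conflict with $\alpha\wedge\gamma\ge16$, and a real $L\ge1$. There is an interval $I$ of length at most $w/L$ on which $\ell(\cdot,y)$ falls by $\alpha_I$ and $\ell(\cdot,y')$ rises by $\gamma_I$. Each slope varies on $I$ by a factor at most $e^T\le2$, and*
$$\alpha_I\gamma_I\ge\frac{\alpha\gamma}{C_1L^2},\qquad\alpha_I\wedge\gamma_I\ge\frac{\alpha\wedge\gamma}{C_1L},\qquad T(\alpha_I\wedge\gamma_I)\le\frac{C_1}{L^2}.$$

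Our first construction plays one conflict in each dimension of a product class.

**Lemma 8.** *For every $\tau>0$, $W_n(D)\gtrsim\tau\min\{n,N_0(\tau)\}$.*

The second construction superposes perturbations at many scales.

**Lemma 9.** *If $N(\tau)\ge n$, then $W_n(D)\gtrsim n\tau$.*

## 5 Minimax Rates

**Theorem 10.** *For every continuous convex loss, every profile $D$ and every $n\ge1$,*
$$\boxed{\ W_n(D)\asymp n\,\tau_n,\qquad\tau_n=\sup\{\tau>0:N(\tau)\ge n\}.\ }$$
*The constants depend only on $p_1,p_2$, and the values $0$ and $\infty$ are allowed. For the profiles (4) with $p\ne2$, we have $N\asymp N_0$, and the statement also holds with*
$$\tau_n=\sup\Big\{\tau>0:\sum_{k\ge0}D_km_k(\tau)\ge n\Big\}$$
*and constants depending only on $p,b$.*

The rest of this section evaluates the formula.

### 5.1 Uniformly convex Lipschitz losses

As in [14], suppose each $\ell(\cdot,y)$ is $G$-Lipschitz and exceeds each of its tangents by at least $K|t|^r$ at distance $t$. Here $r\ge2$, and necessarily $K\le2G$.

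**Corollary 11.** *For the profile (4), put $\Lambda=d\log^b(en)/n$. With constants depending only on $p,b,r$,*
$$\frac{W_n(D)}n\lesssim\begin{cases}\min\Big\{(G^2\Lambda)^{\frac r{2(r-1)+p}}K^{-\frac{2-p}{2(r-1)+p}},\ G\sqrt{d/n}\Big\},&p<2,\\[2pt] G\sqrt\Lambda\,\log(en),&p=2,\\[2pt] G\Lambda^{1/p},&p>2.\end{cases}$$

To compare with [14], assume their hypothesis $\log\mathcal N_\infty(\beta,\mathcal F,n)\le\beta^{-p}\log(n/\beta)$ for all $n\ge3$. A $3\beta$-shattered tree of depth $h$ needs $2^h$ trees in a sequential $\beta$-cover. Hence $h\log2\le\beta^{-p}\log(h/\beta)$ whenever $h\ge3$, and $\mathcal F$ obeys (4) with $b=1$ and $d$ depending on $p$.

Corollary 11 therefore replaces their factor $\log n$ by $(\log n)^{r/(2(r-1)+p)}$ for $p<2$. It replaces their factor $(\log n)^{1/2}$ by $(\log n)^{1/p}$ for $p>2$.

These powers are optimal. For $\ell(a,y)=Gya+K|a-\frac12|^r$ with $y=\pm1$ and $K\le G$, the centered conflict at $\frac12$ has $\alpha=\gamma\ge Gw/4$ and $\delta\alpha\le Kw^r$. For large $n$, take $w=1\wedge(\tau/K)^{1/r}$ if $p<2$, and $w=C\tau/G$ with $C$ large if $p>2$. The proof of Lemma 8 then uses only two-valued coordinates. The resulting class has sup-norm entropy at most $D(\beta)$, so optimality also holds under the entropy hypothesis.

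### 5.2 A universal lower bound and the case $p=2$

From here on, $D(\beta)=\beta^{-p}$, $n$ is large, and constants may depend on the loss.

A loss without conflicts has $W_n=0$. Otherwise, near the middle point of a conflict, two outcomes have finite slopes of opposite signs, bounded away from zero. These slopes are monotone. By the pigeonhole principle, every small $w$ therefore admits a centered conflict with $\alpha,\gamma\asymp w$ and $\delta\lesssim w$.

Taking $w=c\sqrt\tau$ and $w=C\tau$ gives $N_0\gtrsim\tau^{-1-p/2}+\tau^{-p}$. Thus every such loss has
$$W_n/n\gtrsim\max\{n^{-2/(2+p)},n^{-1/p}\}.$$
At $p=2$, let $\nu$ be concentrated on the first of these conflicts, with $2^j\asymp\tau^{-1/2}$. This gives $N\gtrsim\tau^{-2}\log^2(1/\tau)$. Together with Corollary 11, every Lipschitz loss with a conflict has $W_n\asymp\sqrt n\log n$.

### 5.3 Exp-concave losses and the $q$-loss

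If $e^{-\eta\ell(\cdot,y)}$ is concave, then $(e^{\eta\alpha}-1)/(a_3-a_2)\le\eta\alpha'/(a_2-a_1)$. The first factor in (2) is therefore at most $1/(1+\eta\alpha/2)$. The second factor is bounded in the same way. For an admissible conflict,
$$\frac{\alpha\gamma}{\tau}\le\frac{\alpha\vee\gamma}{\delta}\le(\alpha\vee\gamma)+\frac2\eta.\tag{5}$$
If the loss is also Lipschitz, then $m_k\lesssim\min\{4^{-k}/\tau^2,1/\tau\}$, and $W_n/n\asymp n^{-2/(2+p)}$ for $p<2$ whenever a conflict exists. This covers $|a-y|^q$ on $[0,1]^2$ for every $q>1$. For $q>2$, it is polynomially faster than the bound $n^{-q/(2(q-1)+p)}$ in [14].

### 5.4 Between square loss and logarithmic loss

Let $\omega(t)=(t(1-t))^{-s}$ and consider the beta-family proper loss [6]
$$\ell(a,0)=\int_0^at\,\omega(t)\,dt,\qquad\ell(a,1)=\int_a^1(1-t)\,\omega(t)\,dt.$$
It is convex for $0\le s\le1$. It is half the square loss at $s=0$ and the logarithmic loss at $s=1$.

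**Corollary 12.** *Let $1/2<s<1$, and put $p_-=2(1-s)/s$ and $p_+=1/(1-s)$, so that $p_-<2<p_+$. Then*
$$\frac{W_n}n\asymp\begin{cases}n^{-2/(2+p)},&p<p_-,\\ (\log n/n)^{s},&p=p_-,\\ n^{-(2-s)/(1+p)},&p_-<p<p_+,\\ (\log n/n)^{1-s},&p=p_+,\\ n^{-1/p},&p>p_+.\end{cases}$$

### 5.5 Logarithmic loss

Compose the logarithmic loss with $a\mapsto\varepsilon+(1-2\varepsilon)a$, where $\varepsilon=1/(4n)$. This makes it finite and increases any cumulative loss by at most 1, so it changes $W_n$ by at most 1. The constants in Theorem 10 do not depend on $\varepsilon$.

In the original coordinates, assume by symmetry that $a_2\le1/2$. An admissible conflict has $\tau\le\gamma\le2(a_2-a_1)\le1$, and hence $\alpha\le\log(1+2w/\tau)$. By (5),
$$m_k\lesssim\frac{1+\log(1+2^{-k}/\tau)}{\tau},$$
and $m_k=0$ unless $2^{-k}\gtrsim\tau$. Conversely, apply (3) to the points $\tau,2\tau,4\tau$. We obtain $N_0\asymp\tau^{-1-p}$, so $W_n\asymp n^{p/(p+1)}$. For $p=2$, use the last step of the proof of Corollary 12 with $w_0=\tau$. This recovers the rate of [4] from a fat-shattering hypothesis, with no logarithmic loss.

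## 6 Discussion and Related Work

The closest work is [14], which extends the square-loss analysis of [13]. We take from these papers the plan of bounding regret by an offset Rademacher process, and the device of shrinking approximations toward zero. The exchange of the players' moves behind Lemma 2 goes back to [1].

Several special cases have been sharpened since. Block, Dagan and Rakhlin [5] proved a logarithm-free Dudley bound in terms of sequential fat-shattering dimension. It is the counterpart of the curvature-free bounds in Corollary 11. Jia, Polyanskiy and Rakhlin [9] proved square-loss lower bounds for every class, up to logarithms and with an enlarged outcome range. Logarithmic loss is treated in [4, 10]. Explicit chaining forecasters appear in [7], and in [11] for Hölder classes, where exp-concavity is used to obtain fast rates. We know of no earlier formula that is accurate up to constants for all convex losses.

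The proof of Lemma 5 uses the version-space predictors of [12, 3, 15], corrected only on sampled rounds as in [2]. Its use of several error scales follows [5]. Shao and Tao [16] use such sampled correction schedules to obtain sharp horizon-independent covers. Our version adds weights, localization and round-dependent ranges of scales.

The ratio $(\alpha\vee\gamma)/\delta$ is a finite-difference relative of the curvature constant that governs prediction with finitely many experts [17, 8]. Product classes and superposed sign perturbations are standard lower-bound devices. The main additions here are the quantities $m_{k,j}$, the thinning in Lemma 3, and the variance estimate in Lemma 4.

Theorem 10 concerns the hardest class with a given profile. A class-by-class statement in terms of the profile alone cannot hold for general losses, since a class may take its values where the loss is easy; see [4] for logarithmic loss. The upper bound is on the value of the game, and we make no claim of computational efficiency.

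## Appendix A: Proofs

### Proof of Lemma 2

Let $\mathcal R_t$ be the value of the game after $t$ rounds, excluding the forecaster's past losses. We show by backward induction that every $v<\mathcal R_t$ is exceeded by a two-point continuation against the predictions $\mu_s$. For $t=n$, choose a nearly optimal $f$.

Let $v<\mathcal R_{t-1}$. For some $x_t$, the compact intervals $\{a:\ell(a,y)+\mathcal R_t(y)\le v\}$, indexed by $y\in\mathcal Y$, have empty intersection. By Helly's theorem, two of them already have empty intersection, say those of $y$ and $y'$, possibly equal. By compactness, there are finite numbers $v_y<\mathcal R_t(y)$ and $v_{y'}<\mathcal R_t(y')$ with
$$\min_a\max\{\ell(a,y)+v_y,\ \ell(a,y')+v_{y'}\}>v.$$
The minimax theorem gives a distribution on $\{y,y'\}$ with $\min_a\mathbb E[\ell(a,Y)+v_Y]>v$. Attach the continuations for $v_y$ and $v_{y'}$. ∎

### Proof of Lemma 3

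Given $y_{1:n}$, retain each live round independently, with probability $1-q_t$ if $y_t=y^+$ and with probability $q_t$ if $y_t=y^-$. On retained rounds, set $z_t=1/\pi_t$ and let $\epsilon_t=\pm1$ according as $y_t=y^\pm$. On all other rounds, set $z_t=0$ and let $\epsilon_t$ be an independent sign.

Given the earlier rounds, a live round is retained with probability $\pi_t$. Given retention, its outcomes are equally likely. We may therefore reveal $z_t$ just before $(\epsilon_t,y_t)$.

The conditional expectation in the statement equals $g(u_t)/q$ on $y^+$ and $-(g+\tilde\kappa)(u_t)/(1-q)$ on $y^-$. The first value is at least $Z_t$ by the definition of $g$. The second is at least $Z_t$ because $g+\tilde\kappa\le R$. ∎

### Proof of Lemma 4

Let $u=2^{-k}\wedge\bar u$. Write $M=g(u)=g_k$ and $\kappa=\kappa(u)\le\kappa_k$. Put $\Gamma=M/q$ and $\lambda=q/(1-q)$. Define $\rho$ on $[0,\Gamma]$ by
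$$\rho\big(g(v)/q\big)=R(v)/(1-q),\qquad0\le v\le u.$$
This function is convex, with $\rho(0)=0$ and $\rho(\xi)\ge\lambda\xi$. Thus its right derivative satisfies $\rho'\ge\lambda$.

Any $\xi_1<\xi_2<\xi_3$ give a conflict inside $[\mu,\mu+u]$, with $\alpha=\xi_3-\xi_2$ and $\gamma=\rho(\xi_2)-\rho(\xi_1)$. Its value of $1-\delta$ is the ratio of the two chord slopes of $\rho$.

*A subdivision estimate.* Set $T_0=(\log4)/\zeta$. Suppose $s\le\rho'\le se^T$ inside a $\xi$-interval of length $h$, where $T\le T_0$. Let $U=h(1\vee s)$ and $B=h(1\wedge s)$. Let $L$ be the least power of two with $L^2\ge e^{T_0}(1+BT)$.

Cut the interval into $2L$ equal pieces. Fewer than $L$ pieces have width above $u/L$ in the prediction variable. On fewer than $L$ pieces does $\log\rho'$ vary by more than $T/L$. The endpoints and $\xi$-midpoint of a remaining piece give a conflict with
$$w\le\frac{2^{-k}}L,\qquad\alpha\gamma\ge\frac{UB}{16L^2},\qquad\frac B{4L}\le\alpha\wedge\gamma\le\frac{e^{T_0}B}{4L},\qquad\delta\le\frac TL.$$
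In particular $\delta(\alpha\wedge\gamma)\le1$. For every integer $j\ge0$, it follows that
$$\frac B{4L}\ge2^j\quad\Longrightarrow\quad\bar m_{k,j}\ge\frac{L^{2\zeta}UB}{16L^2}\gtrsim UB(1+BT)^{\zeta-1}.\tag{6}$$
For $h=\Gamma/2$ and $s=\lambda$, the corresponding values $U_0,B_0$ satisfy
$$U_0B_0=\frac{M^2}{2\pi},\qquad \frac M2\le B_0\le M.$$

*Case 1: $\kappa<M$.* Here $\rho(\Gamma)=\lambda\Gamma(1+\kappa/M)$. By convexity, $\rho'\le\lambda(1+2\kappa/M)$ on $[0,\Gamma/2]$. Use this interval with $T=2\kappa/M$. Then $B_0T\le2\kappa$, and
$$\frac{B_0}{4L}\gtrsim\frac M{\sqrt{1+\kappa}}\ge\max\Big\{\sqrt{M_0/2},\ \frac M{1+\kappa_k}\Big\}.$$
For large $M_0$, this gives $B_0/(4L)\ge2^{j_k}$. Now (6) proves the claim.

*Case 2: $\kappa=M$.* Here $j_k=0$, and it suffices to show $\bar m_{k,0}\gtrsim U_0B_0^\zeta$. Put $\xi_i=\Gamma(1-2^{-i})$. Let $s_0=\lambda$ and $s_i=\rho'(\xi_i)$ for $i\ge1$. Define $U_i,B_i$ from $s_i$ and the length of $[\xi_i,\xi_{i+1}]$.

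Fix a constant $B_*\ge4$ such that $B\ge B_*$ implies $B\ge4L$ when $T=T_0$. Require $M_0\ge2B_*$. Stop at the first $i$ for which $s_{i+1}\le e^{T_0}s_i$ or $B_i<B_*$. Such an index exists because $B_i\to0$.

The function $(1\vee s)(1\wedge s)^\zeta/s^\zeta$ is nondecreasing. Each step before stopping therefore multiplies $U_iB_i^\zeta$ by at least $2^{-1-\zeta}e^{\zeta T_0}\ge1$. At the stopping index, $U_iB_i^\zeta\ge U_0B_0^\zeta$.

If $B_i\ge B_*$, apply (6) to $[\xi_i,\xi_{i+1}]$. Otherwise $i\ge1$ and $B_i\ge B_{i-1}/2\ge2$. Applying (3) to the endpoints and midpoint of this interval gives $m_k\ge U_i/2\gtrsim U_iB_i^\zeta$. ∎

### Proof of Lemma 5

*Step 1: coded predictors.* Fix $i\ge1$, $\vartheta\in(0,1]$ and predictable $w_t\ge0$ with $\mathbb E\sum_tw_t\le3$. We construct countably many predictable sequences $h^c$, weights $P(c)$ of total at most 1, and a random index $c$ such that
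$$\mathbb E\log\frac1{P(c)}\lesssim D_i\log\frac e\vartheta,\qquad\mathbb E\sum_tw_t\mathbf 1\{|h^c_t-f(x_t)|>2^{-i-1}\}\le\vartheta.\tag{7}$$

Let $\beta=2^{-i-2}$ and $d=\mathrm{fat}_\beta(\mathcal F)$. Call $\mathrm{fat}_\beta$ the rank of a subclass, and give the empty class rank $-1$. For nonempty $\mathcal V\subseteq\mathcal F$, let $a(\mathcal V,x)$ be the supremum of those $a$ for which $\{f'\in\mathcal V:f'(x)\ge a\}$ has the rank of $\mathcal V$.

Restricting to $f'(x)>a(\mathcal V,x)+2\beta$ lowers the rank, by definition. So does restricting to $f'(x)<a(\mathcal V,x)-2\beta$. Otherwise, that subclass and $\{f'\in\mathcal V:f'(x)\ge a(\mathcal V,x)-\beta\}$ would together shatter a deeper tree.

Add independent uniform variables to the initial $\sigma$-field. Use them to sample round $t$ with probability $1\wedge((d+1)w_t/\vartheta)$. Start from $\mathcal V=\mathcal F$. On a sampled round, while $|a(\mathcal V,x_t)-f(x_t)|>2\beta$, apply the restriction that retains $f$. On every round, then output $a(\mathcal V,x_t)$.

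There are at most $d$ restrictions in total. Condition on the original process and on $f$. Whether the prediction before correction is inaccurate depends only on earlier sampling decisions. The expected sum of the sampling probabilities over inaccurate rounds is therefore at most $d$. Rounds sampled with probability one have accurate outputs. This proves the second part of (7).

Encode each restriction by its sign, end each sampled round with $\bullet$, and end the word with a stop symbol. Every fixed word defines a predictable sequence, with output zero if decoding fails. Give each sign and the stop symbol probability $\vartheta/4$, and give $\bullet$ probability $1-3\vartheta/4$. Then
$$\mathbb E\log\frac1{P(c)}\le(d+1)\log\frac4\vartheta+2\vartheta\cdot\frac{3(d+1)}\vartheta,$$
which proves the first part of (7).

*Step 2: approximations.* Write $\varphi_t=\phi_t(f(x_t))$. For each $l\ge1$, consider the three weight sequences
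$$s_t^2\mathbf 1\{k_t<l\le l_t\},\qquad s_t^2\mathbf 1\{k_t<l+1\le l_t\},\qquad s_t\mathbf 1\{l_t=l\}.$$
Normalize each nonzero sequence to have expected total 1, and let $w$ be their sum. For $1\le i\le l$, apply Step 1 with $\vartheta=\theta8^{i-l}$. Denote the selected sequence by $h^{i,l}$ and its error indicator by $e^{i,l}$.

Set $\psi_t^{i,l}=0$ for $i\le k_t$. For $k_t<i\le l$, let $\psi_t^{i,l}$ be the projection of $\phi_t(h_t^{i,l})-2^{-i-1}$ onto $[\psi_t^{i-1,l},\psi_t^{i-1,l}+2^{1-i}]$. Put $\psi_t^l=\psi_t^{l,l}$ and $\psi_t^0=0$.

Starting at $i=k_t$ and until the first error, induction gives $0\le\psi_t^{i,l}\le\varphi_t\le\psi_t^{i,l}+2^{-i}$. The total movement from step $i$ onward is at most $2^{2-i}$. Thus, for $l\ge k_t$,
$$|\varphi_t-\psi_t^l|\le2^{-l}\mathbf 1\{\varphi_t>0\}+4\max_{i\le l}2^{-i}e_t^{i,l}.$$
For each of the three weight sequences $\omega$, and for $r\in\{1,2\}$, (7) now yields
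$$\mathbb E\sum_t\omega_t|\varphi_t-\psi_t^l|^r\lesssim2^{-rl}\,\mathbb E\sum_t\omega_tA_t.\tag{8}$$
For $l=0$, this inequality is immediate.

*Step 3: chaining.* For predictable sequences $v^c$,
$$\mathbb E\sum_cP(c)\exp\Big(\lambda\sum_t\epsilon_tv_t^c-\frac{\lambda^2}2\sum_t(v_t^c)^2\Big)\le1.$$
Jensen's inequality and optimization over $\lambda>0$ give, for any random index $c$,
$$\mathbb E\sum_t\epsilon_tv_t^c\le\Big(2\,\mathbb E\log\frac1{P(c)}\cdot\mathbb E\sum_t(v_t^c)^2\Big)^{1/2}.\tag{9}$$
Decompose
$$\varphi_t=(\varphi_t-\psi_t^{l_t})+\sum_l\mathbf 1\{k_t<l\le l_t\}(\psi_t^l-\psi_t^{l-1}).$$
The first part is bounded by (8) with $r=1$. The $l$th increment is indexed by the codes used at levels $l$ and $l-1$. Under product weights, their expected total code length is
$$\lesssim\sum_{i\le l}D_i\log(e8^{l-i}/\theta)\lesssim D_l\log(e/\theta).$$
Apply (9), and then (8) with $r=2$. ∎

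### Proof of Lemma 6

Take $\tau=1$ and assume $N=N(1)<\infty$. For every finitely supported $\nu\ge0$ of total mass $|\nu|$, and every integer $J\ge0$,
$$\sum_l\Big(D_l\sum_{k\le l\le k+j+J}\nu_{k,j}4^{k-l}\bar m_{k,j}\Big)^{1/2}\le C_J\sqrt{N|\nu|}.\tag{10}$$
For $J=0$, bound the supremum defining $\bar m$ by a sum over $s$, and use subadditivity of the square root. Since $4^{\zeta s}D_l\le4^{-\zeta s}D_{l+s}$, the $s$th term is at most $2^{-\zeta s}\sqrt{N|\nu|}$. For general $J$, cover $[k,k+j+J]$ by $J+1$ shifts of $[k,k+j]$ and use $D_{l+1}\le2^{p_2}D_l$.

*Step 1: layers at one node.* A live node with $g_0<M_0$ contributes at most $M_0$ in conditional expectation. Discard these nodes and those that are not live.

At each remaining node, let $k_0$ be the least $k$ such that $\kappa_k\le1$ or $g_{k+1}<M_0$. Concavity gives $g_k\le2g_{k+1}$. Therefore
$$g_{k_0}\ge M_0,\qquad\kappa_{k_0}\le2M_0,\qquad\kappa_k>1\ \text{ for }k<k_0.$$
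Let $\tilde g$ be obtained by replacing $g$ with its chord on $[0,2^{-k_0}]$. On this interval, $g$ is below both $g_{k_0}$ and the chord of $R$. Hence $0\le g-\tilde g\le\kappa_{k_0}$.

Let $\tilde\kappa$ vanish on $[0,2^{1-k_0}]$, equal $\kappa_k$ at $2^{1-k}$ for $k<k_0$, and be linear in between. Then $\tilde\kappa\le\kappa$. Put $H=2\tilde g+\tilde\kappa$. Lemma 3 gives
$$\mathbb E\sum_tZ_t\le Cn+\mathbb E\sum_t\epsilon_tz_tH_t(u_t)-\Pi,\qquad\Pi=\mathbb E\sum_tz_t\tilde\kappa_t(u_t),\tag{11}$$
where the sums on the right run over the remaining nodes.

Let $\chi_0,\dots,\chi_{k_0}$ be the piecewise linear partition of unity with $\chi_k(2^{2-k})=1$ and $\chi_{k_0}=1$ on $[0,2^{2-k_0}]$. Call $\chi_kH$ *layer $k$*. At most two of the $\chi_k$ are positive at any point. Where $\chi_k>0$,
$$1+\kappa_k\lesssim1+\tilde\kappa,\qquad H\le24g_k,\qquad|H'|\le3\cdot2^kg_k.$$
The last two bounds use concavity of $g$ and $\kappa\le g$. Thus layer $k$ is $C2^kg_k$ times a 1-Lipschitz function with values in $[0,2^{-k}]$.

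*Step 2: variance of a layer.* For $k<k_0$, monotonicity of $\kappa/g$ gives
$$g_k/\kappa_k\le g_{k_0-1}/\kappa_{k_0-1}\le2g_{k_0}.$$
Hence $g_k\le2(1+\kappa_k)g_{k_0}$ for all $k\le k_0$. With $j'_k=j_k\wedge j_{k_0}$, it follows that
$$g_k2^{-j'_k}\lesssim1+\kappa_k.\tag{12}$$
The quantity $\bar m_{k,j}$ is nonincreasing in $j$, and $\bar m_{k,j}\ge4^{\zeta s}\bar m_{k+s,j}$. Applying Lemma 4 at both $k$ and $k_0$ gives
$$g_k^2/\pi\lesssim\bar m_{k,j'_k}\min\big\{(1+\kappa_k)^{1-\zeta},\ (1+\kappa_k)^24^{-\zeta(k_0-k)}\big\}.$$
Assign the layer the *type* $(h,i)=(k_0-k,\lceil\log_2(1+\kappa_k)\rceil)$. Bound the minimum by the geometric mean with weight $\zeta/4$ on its second entry. With $c=\zeta^2/2$, we obtain
$$g_k^2/\pi\lesssim2^{-c(h+i)}(1+\kappa_k)\,\bar m_{k,j'_k}.\tag{13}$$

*Step 3: summation.* Each round has at most one layer of a given type $(h,i)$. Apply Lemma 5 to these layers, composed with $a\mapsto(a-\mu_t)_+$, using
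$$s_t=Cz_t2^kg_k,\qquad k_t=k,\qquad l_t=k+j'_k+J,\qquad\theta=4^{-h-i}.$$
On rounds without such a layer, take $s_t=0$. Let $Q_{h,i}=\mathbb E\sum_tz_t(1+\kappa_k)A_t$, summed over rounds with a layer of this type.

Since $z_t^2=z_t/\pi_t$, inequalities (12), (13) and (10) bound the contribution of this type by
$$C2^{-J}Q_{h,i}+C_J\sqrt{(1+h+i)\,2^{-c(h+i)}\,N\,Q_{h,i}},$$
where $C$ does not depend on $J$.

We also have $\sum_{h,i}Q_{h,i}\lesssim n+\Pi$. The $\theta$ parts sum to at most $2n$, because $(1+\kappa_k)\theta\le4^{-h}$. The indicator parts are controlled by Step 1.

Choose $J$ to be a sufficiently large constant and sum over types using Cauchy–Schwarz. This gives
$$\mathbb E\sum_t\epsilon_tz_tH_t(u_t)\le\tfrac12(n+\Pi)+C\sqrt{N(n+\Pi)}\le n+\Pi+C'N.$$
Substitute into (11), add the mirror-image bound, and apply Lemma 2. ∎

### Proof of Lemma 7

Rescale $[a_1,a_3]$ to $[0,1]$, and let $t$ be the image of $a_2$. Put $\bar\alpha=\alpha+\alpha'$, $\bar\gamma=\gamma+\gamma'$ and $\eta=\delta/(1-\delta)\le1/15$.

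The gap between $\ell(\cdot,y)$ and its chord is concave and vanishes at both ends. By (2), its value at $t$ is
$$t(1-t)\Big(\frac{\alpha'}t-\frac\alpha{1-t}\Big)\le t(1-t)\,\eta\bar\alpha.$$
By concavity, the gap is at most $\eta\bar\alpha$ everywhere. The absolute slope of $\ell(\cdot,y)$ on $[1/4,3/4]$ therefore lies between $(1-4\eta)\bar\alpha$ and $(1+4\eta)\bar\alpha$. The same holds for $y'$ with $\bar\gamma$. The logarithm of each absolute slope varies there by at most $10\delta<\log2$.

Let $B=\alpha\wedge\gamma$ and $\bar B=\bar\alpha\wedge\bar\gamma$. Cut $[1/4,3/4]$ into $L'=\lceil L\sqrt{\bar B/B}\rceil$ equal pieces. Some piece $I$ has $T\le20\delta/L'$, and also $T<\log 2$. It satisfies $\alpha_I\asymp\bar\alpha/L'$ and $\gamma_I\asymp\bar\gamma/L'$. Hence, with absolute constants,
$$\alpha_I\gamma_I\asymp\frac{(\bar\alpha\vee\bar\gamma)B}{L^2},\qquad\alpha_I\wedge\gamma_I\asymp\frac{\sqrt{B\bar B}}L,\qquad T(\alpha_I\wedge\gamma_I)\lesssim\frac{\delta B}{L^2}.$$
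These imply the three claims. ∎

### Proof of Lemma 8

Take $\tau=1$. We first record three facts, which are also used for Lemma 9.

**(a) Neutral rounds.** Fix an outcome $y_0$. On unused covariates, let every function equal a minimizer of $\ell(\cdot,y_0)$. Playing such a covariate with outcome $y_0$ cannot decrease regret.

**(b) Balanced outcomes.** For an interval $I$ from Lemma 7, draw $Y=y$ with probability $\gamma_I/(\alpha_I+\gamma_I)$, and $Y=y'$ otherwise. Let $X$ be the loss at the left endpoint minus the loss at the right endpoint. Let $\bar\ell$ be the average of these two losses. Then $X\in\{\alpha_I,-\gamma_I\}$ has mean zero and variance $\alpha_I\gamma_I$. Moreover,
$$\ell(\mathrm{mid}(I)+\sigma|I|,Y)\le\bar\ell-\sigma X\quad(|\sigma|\le\tfrac12),\qquad\min_a\mathbb E\,\ell(a,Y)\ge\mathbb E\bar\ell-\frac{4C_1}{L^2}.\tag{14}$$
The first inequality is convexity. For the second, the expected loss is equal at the two endpoints, so it has a minimizer in $I$. There, each loss is below its chord by at most $e^T-1\le2T$ times its absolute increment. The expected gap is thus at most $4T(\alpha_I\wedge\gamma_I)$.

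**(c) A moment bound.** Let $S$ be a sum of independent centered variables bounded by $U$, with total variance $V$. Then $\mathbb ES^4\le3V^2+U^2V$, so Hölder's inequality gives
$$\mathbb E|S|\ge\tfrac12\min\{\sqrt V,V/U\}\ge\tfrac12(\sqrt V-U).\tag{15}$$

*One block.* A *block* is a finite set of covariates with two possible values, called default and exceptional. Its functions take the exceptional value at no more than one covariate. We claim that each admissible conflict yields a block with values in $[a_1,a_3]$ and an integer capacity $\gtrsim\alpha\gamma$. For each $h$ up to this capacity, Nature can force expected regret $h/8$ within $h$ rounds.

Put $L=\sqrt{32C_1}$. If $\alpha\wedge\gamma\ge16\vee C_1L$, use one covariate whose two values are the endpoints of $I$. Draw outcomes independently as in (b). Since $\alpha_I\wedge\gamma_I\ge1$, for $h\le\alpha_I\gamma_I$ the expected regret is at least
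$$\tfrac12\mathbb E\Big|\sum_{t\le h}X_t\Big|-\frac h8\ge\frac h8.$$
The capacity is $\lfloor\alpha_I\gamma_I\rfloor\gtrsim\alpha\gamma$.

Otherwise, assume by reflection that $\gamma\le\alpha$. Then $\lfloor\alpha\rfloor\gtrsim\alpha\gamma$. Take default value $a_1$ and exceptional value $a_3$, and present fresh covariates. Answer $y'$ while the forecaster predicts at least $a_2$. At its first prediction below $a_2$, answer $y$ and stop. Compare with the function that is exceptional at that last covariate, or with the default function if no such prediction occurs. The regret is at least $\min\{h\gamma,\alpha\}\ge h$ for $h\le\alpha$.

*The product.* Put $D_{-1}=0$. For each $k$ in a finite initial range with $m_k>0$, take $\lfloor D_k\rfloor-\lfloor D_{k-1}\rfloor$ disjoint blocks from a conflict nearly attaining $m_k$. If $m_0=\infty$, one block of capacity $n$ suffices. Let $\mathcal F$ be the product class.

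In a $\beta$-shattered tree, follow the branch selecting the exceptional value at each node. This determines the function on that node's block, so no block appears twice. Every block visited has values at least $\beta$ apart. Thus $\mathrm{fat}_\beta(\mathcal F)\le D(\beta)$.

Since $m_k$ is nonincreasing and $\lfloor D_k\rfloor\ge D_k/2$, summation by parts gives
$$\sum_k(\lfloor D_k\rfloor-\lfloor D_{k-1}\rfloor)m_k\ge\tfrac12\sum_k(D_k-D_{k-1})m_k\gtrsim\sum_kD_km_k.$$
A long enough range therefore has total capacity $\gtrsim n\wedge N_0$. Allocate as many of the $n$ rounds as the capacities permit, play the blocks in turn, and fill the remaining rounds using (a). Regrets add because the class is a product. ∎

### Proof of Lemma 9

Take $\tau=1$. We will fix a large integer $i$, and then a small $\varepsilon>0$. Below, $C(i)$ denotes constants that may also depend on $i$. If $N_0\ge\varepsilon n$, Lemma 8 applies. Assume $N_0<\varepsilon n$.

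Choose $\nu$ for which the sum in Definition 2 is at least $\frac34\sqrt n$. By Cauchy–Schwarz, the terms with $l<k+2i$ contribute at most
$$\sum_{s<2i}\sum_k\Big(D_{k+s}\,m_k\sum_j\nu_{k,j}\Big)^{1/2}\le C(i)\sqrt{N_0}.$$
For small $\varepsilon$, we therefore have
$$\sum_l\sqrt{D_lv_l}\ge\tfrac12\sqrt n,\qquad v_l=\sum_{k+2i\le l\le k+j}\nu_{k,j}4^{k-l}m_{k,j}.\tag{16}$$

*Nature's strategy.* Retain the pairs in the support of $\nu$ with $j\ge2i$ and $m_{k,j}>0$. For each, choose a conflict with $\alpha\gamma\ge m_{k,j}/2$. Apply Lemma 7 with $L=2^i$ to obtain an interval $I_{k,j}$.

In round $t$, Nature draws $(k,j)$ independently from $\nu$. If the pair was retained, it presents the covariate $(t,k,j)$ and draws a balanced outcome for $I_{k,j}$. Otherwise it plays a neutral round. With $X_t$ as in (b), and $X_t=0$ on neutral rounds, define
$$X_{t,l}=2^{k+i-l}X_t\,\mathbf 1\{k+2i\le l\le k+j\}.$$
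For fixed $l$, these variables are independent and centered, with variance at least $v_l/(2C_1)$.

To bound their size, take $l$ in the indicated range and a subinterval of $I=I_{k,j}$ of relative length $2^{k+2i-l}$. Its width is at most $2^{i-l}$. Its centered conflict has
$$\alpha\ge2^{k+2i-l}\alpha_I/4,\qquad\gamma\ge2^{k+2i-l}\gamma_I/4.$$
Both are at least $2^i/(4C_1)\ge1$ for large $i$. By (3), whenever $v_l>0$,
$$|X_{t,l}|\le m_{l-i}\qquad\text{and}\qquad m_{l-i}\ge1.$$
For these levels, $D_l\le C(i)N_0\le n$ if $\varepsilon$ is small.

*The class.* For each $l$ with $v_l>0$, split the rounds into $\lfloor D_l\rfloor$ cells of nearly equal size. Give each cell a free sign, and let $\sigma_l(t)$ be the sign of the cell containing $t$. Let $\mathcal F$ consist of all functions
$$f(t,k,j)=\mathrm{mid}(I_{k,j})+2^{-l_0}|I_{k,j}|\sum_{l=k+2i}^{k+j}2^{k+i-l}\sigma_l(t).$$
Here $l_0\ge2$ is a constant with $2^{p_1(l_0-2)}\ge1/(1-2^{-p_1})$. All these values lie in $I_{k,j}$.

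Two functions whose signs agree through level $l$ differ by at most $2^{1-l_0-l}$. The functions witnessing distinct paths of a $\beta$-shattered tree differ by at least $\beta$ in sup norm. Let $l\ge-1$ be least with $2^{1-l_0-l}<\beta$. If $l=-1$, then $\mathrm{fat}_\beta(\mathcal F)=0$. Otherwise,
$$\mathrm{fat}_\beta(\mathcal F)\le\sum_{l'\le l}D_{l'}\le D_{l+l_0-2}\le D(\beta).$$

*The regret.* Choose each sign to agree with the sum of $X_{t,l}$ over its cell. By (14), (15) and (16), every forecaster has expected regret at least
$$2^{-l_0}\sum_l\sum_{\text{cells}}\mathbb E\Big|\sum_{t\in\text{cell}}X_{t,l}\Big|-4^{1-i}C_1n\ \ge\ cn-C(i)N_0-4^{1-i}C_1n.$$
The constant $c>0$ does not depend on $i$. Choose $i$ large, and then $\varepsilon$ small, so that the right side is at least $cn/2$. ∎

### Proof of Theorem 10

If $\tau>\tau_n$, then $N(\tau)<n$, and Lemma 6 gives $W_n\lesssim n\tau$. Lemma 9 gives $W_n\gtrsim n\tau$ whenever $N(\tau)\ge n$. Neutral rounds give $W_n\ge0$. This proves the first claim.

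For the second claim, it suffices to prove $N\lesssim N_0$ and repeat the argument with Lemma 8.

If $p<2$, write $l=k+i$. For some $c>0$, we have $D_{k+i}4^{-i}m_{k,j}\lesssim2^{-ci}D_km_k$. For fixed $i$, Cauchy–Schwarz bounds the contribution to $\sqrt N$ by a multiple of $2^{-ci/2}\sqrt{N_0}$. Sum over $i$.

If $p>2$, we use the fact that, for an absolute integer $J$,
$$4^{-j}m_{k,j}\lesssim m_{(k+j-J)_+}.$$
For $j\le J$ this is monotonicity. For $j>J$, normalize $\tau=1$ and apply Lemma 7 with $L=2^j/(4C_1)$. The centered conflict of $I$ has $\alpha\ge\alpha_I/4\ge1$, $\gamma\ge\gamma_I/4\ge1$ and $\delta\le2T$. For large $J$, it is admissible and proves the inequality.

Now write $l=k+j-i$ and $k'=(k+j-J)_+$. Then
$$D_l4^{k-l}m_{k,j}\lesssim2^{-(p-2)i}D_{k'}m_{k'}.$$
For fixed $i$, group the pairs by $k+j$ and apply Cauchy–Schwarz. Then sum over $i$. ∎

### Proof of Corollary 11

By Lemma 6, it suffices to show $N(\tau)\lesssim n$ when $\tau$ equals the stated bound.

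Since $\alpha,\gamma\le Gw$, we have $m_{k,j}\le G^24^{-k}/\tau^2$. Moreover, $m_{k,j}=0$ unless $2^{-k-j}\ge\tau/G$. Hence
$$\sqrt{N(\tau)}\le\frac G\tau\sum_{l:\ 2^{-l}\ge\tau/G}2^{-l}\sqrt{D_l}.$$
This gives all the bounds that do not involve $K$.

Uniform convexity at $a_2$ shows that the two chord slopes of $\ell(\cdot,y)$ differ by at least $K(w/2)^{r-1}$. By (2), $\delta\ge K(w/2)^{r-1}/G$. With $w_*=(\tau/K)^{1/r}$, every admissible conflict satisfies
$$\alpha\gamma\le\min\{G^2w^2,\ \tau Gw/\delta\}\lesssim G^2(w\wedge w_*)^2.$$
For $p<2$, it follows that $N\lesssim N_0\lesssim(G/\tau)^2\bar w^2D(\bar w)$, where $\bar w=1\wedge w_*$. At the stated value of $\tau$,
$$w_*^{2(r-1)+p}=G^2\Lambda/K^2\ge1/(4n).$$
Thus $\log(e/\bar w)\lesssim\log(en)$, and $N\lesssim(G/\tau)^2w_*^{2-p}n\Lambda=n$. ∎

### Proof of Corollary 12

By reflection, assume $a_1+a_3\le1$, and put $x=a_3$. Since $\int_{a_1}^{a_3}\omega\lesssim wx^{-s}$,
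$$\alpha\lesssim wx^{-s},\qquad\gamma\lesssim wx^{1-s}.$$
Let $t_1,t_2$ be the $\omega$-weighted means of $[a_1,a_2]$ and $[a_2,a_3]$. Then
$$1-\delta=\frac{t_1(1-t_2)}{t_2(1-t_1)}.$$
The middle third of any interval carries a fixed fraction of its $\omega$-mass. Hence $t_2-t_1\gtrsim w$ and $\delta\gtrsim w/x$. For centered conflicts with $2w\le x\le1/2$, the estimates for $\alpha,\gamma,\delta$ are all two-sided.

An admissible conflict therefore has $wx^{1-s}\gtrsim\tau$ and
$$\frac{\alpha\gamma}{\tau^2}\lesssim\min\Big\{\frac{w^2x^{1-2s}}{\tau^2},\ \frac{x^{1-s}}\tau\Big\}.$$
Optimize over $x\le1$. With $\beta=2^{-k}$, we find that $m_k=0$ unless $\beta\gtrsim\tau$, and
$$m_k\lesssim\min\big\{(\beta/\tau)^{p_+},\ \beta^{p_-}\tau^{-1/s},\ 1/\tau\big\}.$$
For $C\tau\le\beta\le c\sqrt\tau$, this is attained by the centered conflict with $w=\beta$ and
$$x=C'\max\big\{(\beta^2/\tau)^{1/s},\ (\tau/\beta)^{1/(1-s)}\big\}.$$
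Here $C'$ is chosen large enough for admissibility, and then $c,C$ are chosen so that $x\le1/2$. Larger $\beta$ are covered by monotonicity.

The breakpoints are $w_0=\tau^{1/(2-s)}$ and $\sqrt\tau$. Summing $\beta^{-p}m_k$ over dyadic scales gives, in the five cases of the statement,
$$N_0\asymp\tau^{-1-p/2},\quad\tau^{-1/s}\log\tfrac1\tau,\quad w_0^{-1-p},\quad\tau^{-p}\log\tfrac1\tau,\quad\tau^{-p}.$$
Theorem 10 now gives the result for $p\ne2$.

For $p=2$, choose $\varepsilon>0$ with $p_-<2-\varepsilon<2+\varepsilon<p_+$, and use
$$\beta^{-2}\le w_0^{-2}\big[(w_0/\beta)^{2-\varepsilon}+(w_0/\beta)^{2+\varepsilon}\big].$$
As a function of $D$, the quantity $\sqrt N$ is monotone and subadditive, and $N$ is homogeneous. The two neighboring cases therefore give $N\lesssim w_0^{-3}\asymp N_0$. ∎

## References

[1] J. Abernethy, A. Agarwal, P. Bartlett and A. Rakhlin. A stochastic view of optimal regret through minimax duality. COLT, 2009.

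[2] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. STOC, 2021.

[3] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.

[4] B. Bilodeau, D. Foster and D. Roy. Tight bounds on minimax regret under logarithmic loss via self-concordance. ICML, 2020.

[5] A. Block, Y. Dagan and A. Rakhlin. Majorizing measures, sequential complexities, and online learning. COLT, 2021.

[6] A. Buja, W. Stuetzle and Y. Shen. Loss functions for binary class probability estimation and classification: structure and applications. Technical report, 2005.

[7] P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. COLT, 2015.

[8] D. Haussler, J. Kivinen and M. Warmuth. Sequential prediction of individual sequences under general loss functions. *IEEE Transactions on Information Theory* 44, 1998.

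[9] Z. Jia, Y. Polyanskiy and A. Rakhlin. A gapped scale-sensitive dimension and lower bounds for offset Rademacher complexity. arXiv:2509.20618, 2025.

[10] Z. Jia, Y. Polyanskiy and A. Rakhlin. On the minimax regret of sequential probability assignment via square-root entropy. arXiv:2503.17823, 2025.

[11] P. Liautaud, P. Gaillard and O. Wintenberger. Minimax-optimal and locally-adaptive online nonparametric regression. arXiv:2410.03363, 2024.

[12] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.

[13] A. Rakhlin and K. Sridharan. Online nonparametric regression. COLT, 2014.

[14] A. Rakhlin and K. Sridharan. Online nonparametric regression with general loss functions. arXiv:1501.06598, 2015.

[15] A. Rakhlin, K. Sridharan and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields* 161, 2015.

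[16] S. Shao and D. Tao. A sharp dynamic Haussler lemma. arXiv:2610.29898, 2026.

[17] V. Vovk. A game of prediction with expert advice. COLT, 1995.
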